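# Exact rates for minimum contrast estimators without exponential moments

Claude

*Autonomous unpublished manuscript*

**Summary.** The main theorem of Birgé and Massart (1993) bounds the error of a minimum contrast estimator in terms of entropy with bracketing. It requires the random Lipschitz factor of the contrast to be independent of the design and to have an exponential moment. We remove both requirements. The new rate equation has one term for the brackets finer than the rate and another for the coarser ones. Counterexamples show that it gives the worst-case rate, up to constants, for each individual error law, whenever the entropy is regular and the errors are either independent of the design or of bounded conditional variance. We deduce a necessary and sufficient moment condition for the Birgé–Massart rate, at every entropy exponent. We also find the exact rate under heteroscedastic errors with finitely many moments, which improves the bound of Kuchibhotla and Patra (2022) by a power of $n$ and solves a problem they left open.

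*Mathematics Subject Classification:* 62G05, 62G08, 62G20

## 1 Introduction

This paper is concerned with the effect of the error distribution on minimum contrast estimators (M.C.E.). Birgé and Massart (1993) consider contrasts whose increments are bounded by $M(W)\Delta(X,t,t')$, where $\Delta$ is bounded, $W$ is independent of the design variable $X$, and $M(W)$ has an exponential moment. When the entropy with bracketing is of order $u^{-\alpha}$, their Theorem 1 gives the rate

$$r_n=n^{-1/(2+\alpha)}\ \ (\alpha<2),\qquad r_n=n^{-1/4}(\log n)^{1/2}\ \ (\alpha=2),\qquad r_n=n^{-1/(2\alpha)}\ \ (\alpha>2).$$

Two questions arise.

1) For exactly which laws of $M$ does this conclusion persist?

2) What replaces it when it fails, in particular when $M$ depends on $X$?

The closest earlier results concern least squares estimators (L.S.E.). For errors independent of the design and $\alpha<2$, Han and Wellner (2019) obtain the rate $r_n\vee n^{-1/2+1/(2p)}$ under an $\mathbb L_{p,1}$ moment, and show that the exponent is right. Their lower bounds do not separate $\mathbb L_{p,1}$ from $\mathbb L_p$, and they ask which is the exact requirement in their multiplier inequality. For the multiplier central limit theorem the corresponding answer is $\mathbb L_{2,1}$ (Ledoux and Talagrand 1986).

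Kuchibhotla and Patra (2022) allow the errors to depend on the design, assuming a bounded conditional variance and a finite $q$-th moment. For $\alpha<2$ their Corollary 3.1 gives the rate $n^{-1/\kappa}$ with $\kappa=2+\alpha+2/(q-1)$. They leave its optimality open, and propose two possibilities: either this rate is attained, or the true rate is $r_n$. They also treat sup-norm and uniform entropies, which we shall not consider.

We shall answer both questions for general contrasts. Theorem 1 below needs no more than integrability, and contains the theorem of Birgé and Massart up to numerical constants. Theorem 3 shows that it cannot be improved. In the heteroscedastic problem neither of the two proposed possibilities holds: the exact exponent is

$$\kappa=2+\alpha+\frac{2-\alpha}{q-1}.$$

For $\alpha=1$ and three moments, the previous bound was $n^{-1/4}$, the rate $r_n$ is $n^{-1/3}$, and the truth is $n^{-2/7}$. For independent errors, the exact condition for the rate $r_n$ is $\mathbb L_{1+2/\alpha,1}$ if $\alpha<2$, $\mathbb L_2$ if $\alpha=2$, and $\mathbb L_{\alpha/(\alpha-1),1}$ if $\alpha>2$. For L.S.E. and $\alpha\ne2$, sufficiency is in Han and Wellner (2019) or follows from their inequality. To our knowledge necessity is new.

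The proof chains along monotone brackets, as Birgé and Massart do. The links of such a chain have constant sign, so only lower tails of non-negative variables occur. These are sub-Gaussian under a second moment (see Maurer 2003), and the adaptive truncation of Bass (1985) and Ossiander (1987) becomes unnecessary. The large values are treated separately through their order statistics, an idea found in Talagrand (2014) and Mendelson (2016). Here the $k$-th largest value is controlled by brackets of entropy $k$. The counterexamples develop the device of fitting observations by narrow spikes, used by Birgé and Massart and by Han and Wellner. They are worst-case statements: the parameter sets depend on $n$ and are not convex.

Section 2 presents the framework and the main theorem, Sect. 3 the applications and Sect. 4 the lower bounds. The upper bounds are proved in the Appendix.

## 2 The abstract model

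Let $(X_i,W_i)$, $1\le i\le n$, be independent pairs. They need not be identically distributed, and the two components of a pair may be dependent. We write $\bar P$ for their average distribution and $P_n$ for their empirical distribution. The norm of $\mathbb L_q(\bar P)$ is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$.

We observe $Z_i=f(X_i,W_i,s)$, where $s\in S$ is unknown. Given a contrast $\gamma$, put $\gamma_n(t)=n^{-1}\sum_i\gamma(Z_i,t)$. An M.C.E. $\hat s$ is a minimizer of $\gamma_n$ over $S$. As in Birgé and Massart (1993), whose numbering we keep, the assumptions bear on an auxiliary function $\tilde\gamma$, often $\gamma$ itself. We set

$$g_t(x,w)=\tilde\gamma(z,s)-\tilde\gamma(z,t),\qquad z=f(x,w,s).$$

**(A1)** There are measurable functions $M(x,w)\ge0$ and $\Delta(\cdot,t,t')$, with $0\le\Delta\le1$, such that $|g_t-g_{t'}|\le M\,\Delta(x,t,t')$ for all $t,t'\in S$.

Any other bound on $\Delta$ can be absorbed in $M$. We put $d(t,t')=\|\Delta(\cdot,t,t')\|$ and $B_s(\sigma)=\{t:d(s,t)\le\sigma\}$. We fix measurable local envelopes $F_\sigma(x)$ with

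$$\sup_{t\in B_s(\sigma)}\Delta(\cdot,s,t)\le F_\sigma\le1 .$$

The choice $F_\sigma=1$ is always allowed. The letter $D$ will always denote a measurable non-negative function of $x$ alone.

**(A3)** For $S'\subset S$ and $u>0$, let $H(u,S')$ be the logarithm of the smallest number of subsets covering $S'$, on each of which $\Delta(\cdot,t,t')\le D\le 1$ for some $D$ with $\|D\|\le u$. These numbers are finite.

For each $\sigma$ we fix a non-increasing function $h_\sigma\ge1$ such that $H(u,B_s(\sigma))\le h_\sigma(u)$, with $h_\sigma(u)=1$ for $u\ge1$.

**(A4)** There is a constant $C$ such that, for $\varepsilon\ge0$, the inequality $\gamma_n(t)\le\gamma_n(s)+\varepsilon$ implies $d^2(s,t)\le C[(P_n-\bar P)g_t+\varepsilon]$.

The exponential moment assumption (A2) is replaced by two characteristics of the law of $(X,M)$. Let $\omega(y)=y^2/2$ for $|y|\le1$ and $\omega(y)=|y|-1/2$ otherwise.

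**Definition.** For $v>0$ and a function $Y$ of $(x,w)$, let

$$Y^\downarrow(v)=\inf\{a\ge0:\bar P(|Y|>a)\le v\},\qquad N(v,Y)=\inf_{c>0}c\,[v+\bar P\omega(Y/c)],$$

and

$$\rho(v)=\sup_{\|D\|\le1}N(v,MD),\qquad Q_\sigma(v,u)=\sup_{D\le F_\sigma,\ \|D\|\le u}(MD)^\downarrow(v).$$

The quantity $N$ is a version of the interpolation functional between $\mathbb L_1$ and $\mathbb L_2$ (compare Klass 1980). Our only requirement is the following, which amounts to $\bar P[M\,|\,X]\in\mathbb L_2$.

**(A2′)** $\rho(1)<\infty$.

**Lemma 1.** (a) *$N(v,\cdot)$ is a norm on $\mathbb L_1$, monotone in $|Y|$. The functions $N(\cdot,Y)$ and $\rho$ are non-decreasing, and their ratios to $v$ are non-increasing. In particular they are subadditive.*

(b) *We have $vY^\downarrow(v)\le N(v,Y)\le\min(\|Y\|_1,\sqrt{2v}\|Y\|)$ and $N(v,1)=\min(1,\sqrt{2v})$. As $v\to0$, $N(v,Y)/\sqrt{2v}\to\|Y\|$, finite or not.*

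(c) *If $M$ and $X$ are independent under $\bar P$, then $\rho(v)=N(v,M)$. If $\bar P[M^2|X]\le\Gamma$, then $\rho(v)\le\sqrt\Gamma\min(1,\sqrt{2v})$.*

*Proof.* The function $c\,\omega(y/c)$ is jointly convex and homogeneous, and $N$ is an infimum of affine functions of $v$ with non-negative coefficients. This gives (a).

The upper bounds in (b) come from $\omega(y)\le\min(|y|,y^2/2)$. Since $\omega(y)\ge|y|\zeta-\zeta^2/2$ for $0\le\zeta\le1$, we have $N(v,Y)\ge\bar P(|Y|\zeta)$ for any function $0\le\zeta\le1$ with $\bar P\zeta^2\le2v$. The lower bounds follow by taking for $\zeta$ a multiple of the indicator of $\{|Y|\ge Y^\downarrow(v)\}$, a constant, or a multiple of $|Y|\wedge T$ with $T$ large.

The first part of (c) is Jensen's inequality for the concave function $\omega(\sqrt y)$. The second follows from (b). □

Let $e_\sigma(k)=\inf\{u\ge\sigma:h_\sigma(u)\le k\}$ for $k\geq1$. The two terms of the rate equation are

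$$\varphi(\sigma)=\int_0^\sigma\rho\Big(\frac{h_\sigma(u)}n\Big)du,\qquad \psi(\sigma)=\frac1n\int_1^{h_\sigma(\sigma)}Q_\sigma\Big(\frac kn,e_\sigma(k)\Big)dk .$$

**Theorem 1.** *Assume* (A1), (A2′), (A3) *and* (A4). *Let $\lambda\ge1$ and $0<\sigma^*\le1$ satisfy*

$$\varphi(\sigma)+\psi(\sigma)+\sigma\rho(\lambda/n)\le\frac{\sigma^2}{1100\,C}\qquad\text{for }\sigma^*\le\sigma\le2. \tag{2.1}$$

*Put $\bar F=\sup\{j4^{1-j}F_{2^j\sigma^*}:j\ge1,\ 2^j\sigma^*\le2\}$, so that $\bar F\le1$. Then, in outer probability,*

$$\mathbb P^*\big[\exists t:\gamma_n(t)\le\gamma_n(s)+\varepsilon,\ d^2(s,t)>\max(2C\varepsilon,\sigma^{*2})\big]\le8e^{-\lambda}+n\bar P\Big[M\bar F>\frac{n\sigma^{*2}}{64C\lambda}\Big]. \tag{2.2}$$

*If $\bar P[e^{aM}|X]\le\Gamma$ for some $a>0$, one may instead replace $\psi(\sigma)$ in* (2.1) *by*

$$\psi_0(\sigma,\lambda)=a^{-1}(\sigma\sqrt{\Gamma v}+v),\qquad v=(h_\sigma(\sigma)+\lambda)/n,$$

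*and then* (2.2) *holds without its last term.*

*Comments.* The function $\varphi$ extends the classical entropy integral to errors that may have infinite variance. The function $\psi$ involves only brackets of size at least $\sigma$. It measures the ability of $S$ to fit many large errors simultaneously.

Since $\sigma\rho(\lambda/n)\le\lambda\varphi(\sigma)$, the following criterion will suffice in applications. If

$$\varphi(\sigma)+\psi(\sigma)\le K\sigma\delta\qquad\text{for }\delta\le\sigma\le2, \tag{2.3}$$

then (2.1) holds with $\sigma^*=L\delta$ and $\lambda=\sqrt L$, for all $L$ large enough in terms of $K$ and $C$. The case $\sigma^*>1$ is trivial, because $d\le1$.

Theorem 1 rests on the following maximal inequality.

**Theorem 2.** *Assume* (A1), (A2′) *and* (A3). *For $\sigma>0$ and $\lambda\ge1$, on an event of probability at least $1-5e^{-\lambda}$,*

$$\sup_{t\in B_s(\sigma)}(P_n-\bar P)g_t\le22\varphi(\sigma)+14\sigma\rho(\lambda/n)+60\psi(\sigma)+\frac{16\lambda}n\max_i(MF_\sigma)(X_i,W_i).$$

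*If $\bar P[e^{aM}|X]\le\Gamma$, the last two terms may be replaced by $4\psi_0(\sigma,\lambda)$.*

## 3 Illustrations

The basic example is least squares regression, with observations $(X_i,s(X_i)+\xi_i)$ and $\mathbb E[\xi_i|X_i]=0$. If $|t-t'|\le1$ for all $t,t'\in S$, then (A1) and (A4) hold with $\Delta=|t-t'|$, $M=2|\xi|+2$ and $C=1$. The results below apply to any contrast satisfying our assumptions. From now on $K$ denotes a constant, independent of $n$, whose value may change from line to line.

### A) Exponential moments

Under the assumptions of Birgé and Massart, with $\Delta\le1$, we have $\bar P[e^{aM}|X]\le\Gamma$ and $C\ge a/\Gamma$. Lemma 1 gives $\rho(v)\le a^{-1}\min(2\sqrt{\Gamma v},\Gamma)$. Hence, for $\eta=a/(2200\Gamma C)$,

$$\varphi(\sigma)\le\frac{\sigma^2}{2200C}+\frac{2\sqrt\Gamma}{a\sqrt n}\int_{\eta\sigma^2}^\sigma h_\sigma^{1/2}(u)\,du .$$

Moreover $\sigma h_\sigma^{1/2}(\sigma)$ is at most twice this integral. The second form of (2.1) therefore holds as soon as the integral and $\sigma\sqrt\lambda$ are smaller than a numerical multiple of $a\sqrt n\sigma^2/(C\sqrt\Gamma)$. Up to numerical constants, including the one in $\eta$, we recover their equation and their exponential bound.

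### B) Errors independent of the design

In B) and C) the pairs are i.i.d. and $H(u,S)\le Au^{-\alpha}$ with $A\ge1$. We take $h_\sigma(u)=Au^{-\alpha}$ for $u<1$. Since $Q_\sigma(v,cu)\le cQ_\sigma(v,u)$ for $c\ge1$,

$$\psi(\sigma)\le\frac Kn\int_1^{h_\sigma(\sigma)}Q_\sigma(k/n,k^{-1/\alpha})\,dk. \tag{3.1}$$

Recall that

$$\|M\|_{p,1}=\int_0^\infty\bar P(M>y)^{1/p}dy=\int_0^\infty M^\downarrow(z^p)\,dz .$$

**Corollary 1.** *Let $M$ be independent of $X$. Then $d(s,\hat s)=O_P(r_n)$, uniformly over the models with given $A$, $C$ and law of $M$, provided that*

$$\|M\|_{1+2/\alpha,1}<\infty\ \ (\alpha<2),\qquad\|M\|<\infty\ \ (\alpha=2),\qquad\|M\|_{\alpha/(\alpha-1),1}<\infty\ \ (\alpha>2). \tag{3.2}$$

*Conversely, let $M\ge4$ be integrable and violate* (3.2). *There are $A$ and $c>0$, depending only on $\alpha$, such that for every $L$ and all large $n$, some least squares problem satisfying the assumptions with this $M$ has $\mathbb P[d(s,\hat s)\ge Lr_n]\ge c$.*

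The restriction $M\ge4$ is harmless, since adding a constant to $M$ preserves (A1) and does not affect (3.2). The converse is proved in Sect. 4.

*Proof of sufficiency.* Take $F_\sigma=1$, write $Q=Q_\sigma$, and let $p$ be the index occurring in (3.2). For $u\le1$,

$$M^\downarrow(v/u^2)\le Q(v,u)\le\int_0^1M^\downarrow(vy^2/u^2)\,dy. \tag{3.3}$$

The left inequality, which is needed only for a uniform design, comes from taking for $D$ the indicator of a set of measure $u^2$. For the right one, call the integral $a$. By monotonicity $yM^\downarrow(vy^2/u^2)\le a$ for $0<y\le1$. Hence $\bar P(MD>a\,|\,X)\le vD^2/u^2$, and $\bar P(MD>a)\le v$.

If $\alpha<2$, then $p>2$. From (3.1) and (3.3),

$$\psi(\sigma)\le\frac Kn\int_0^1\!\int_0^\infty M^\downarrow(k^py^2/n)\,dk\,dy=Kr_n^2\,\|M\|_{p,1}\int_0^1y^{-2/p}dy .$$

Also $\varphi(\sigma)\le K\sigma^{1-\alpha/2}n^{-1/2}$, because $M\in\mathbb L_2$.

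If $\alpha\ge2$, we use $vQ(v,u)\le u\rho(v)$, which follows from Lemma 1(b). For $\sigma\le2$ it gives

$$\varphi(\sigma)+\psi(\sigma)\le Kn^{-1/\alpha}\int_{1/n}^\infty N(v,M)v^{-1-1/\alpha}dv .$$

For $\alpha=2$ this is $O(n^{-1/2}\log n)$. For $\alpha>2$ we have

$$p\|M\|_{p,1}\le\int_0^\infty N(v,M)v^{-1-1/\alpha}dv\le K\|M\|_{p,1}. \tag{3.4}$$

The left inequality comes from $N(v,M)\ge vM^\downarrow(v)$. The right one follows by Fubini's theorem from

$$N(v,M)\le\int_0^\infty\min\big(\bar P(M>y),\sqrt{2v\bar P(M>y)}\big)dy .$$

In all cases (2.3) holds with $\delta=r_n$. Finally $M\in\mathbb L_p$ and $nr_n^2\ge n^{1/p}$ for $n\geq3$, so the last term of (2.2) is at most $KL^{-3/2}$. □

### C) Heteroscedastic errors

We now adopt the assumptions of Theorem 3.1 of Kuchibhotla and Patra (2022). For some $q\ge2$ and $0\le\theta\le1$,

$$\bar P[M^2|X]\le\Gamma,\qquad\|MF_\sigma\|_q\le\Gamma\sigma^\theta\quad\text{for }\sigma\le2. \tag{3.5}$$

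The case $\theta=0$ asks only for a $q$-th moment.

**Corollary 2.** *Let $\alpha<2$ and assume* (3.5). *Then, uniformly, $d(s,\hat s)=O_P(n^{-1/\kappa})$ with*

$$\kappa=2+\alpha+\Big(1-\frac\alpha2\Big)\frac{(2-q\theta)_+}{q-1}.$$

*Conversely, for suitable constants $A,\Gamma,c>0$ and every $n$, some least squares problem satisfying these assumptions has $\mathbb P[d(s,\hat s)\ge cn^{-1/\kappa}]\ge c$.*

The bound of Kuchibhotla and Patra is the same without the factor $1-\alpha/2$. It is therefore improved by a power of $n$ whenever $q\theta<2$. Their sufficient condition $q\theta\ge2$ for the rate $r_n$ turns out to be necessary.

*Proof of the upper bound.* Decreasing $\theta$ if necessary, assume $q\theta\le2$. Put $\delta=n^{-1/\kappa}$ and define $k_*$ by the first of the equalities

$$\delta^\theta(k_*/n)^{1-1/q}=\delta^2=n^{-1/2}k_*^{1/2-1/\alpha}. \tag{3.6}$$

The second then follows from the value of $\kappa$. Since $\kappa\le4$ and $q\theta\le2$, we have $1\le k_*\le n\delta^2$.

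Markov's inequality gives $Q_\sigma(v,u)\le K\min(uv^{-1/2},\sigma^\theta v^{-1/q})$. In (3.1) we use the first bound for $k>k_*$ and the second for $k\le k_*$. By (3.6),

$$\psi(\sigma)\le K(\delta^2+\sigma^\theta\delta^{2-\theta}).$$

Also $\varphi(\sigma)\le K\sigma^{1-\alpha/2}n^{-1/2}$ and $\kappa\ge2+\alpha$. Thus (2.3) holds. Finally $\|M\bar F\|_q\le K\sigma^{*\theta}$, so the last term of (2.2) is at most $KL^{-q/2}k_*^{1-q}\le KL^{-q/2}$. □

## 4 Optimality of the rate equation

Throughout this section $X$ is uniform on $[0,1]$. We are given a joint law of $(X,M)$, with $M\ge4$ integrable, which satisfies one of the following conditions:

(I) $M$ is independent of $X$;

(II) $\mathbb E[M^2|X]\le\Gamma$.

We are also given a non-increasing function $h$, equal to 1 on $[1,\infty)$, such that

$$1<c_1\le h(u/2)/h(u)\le c_2\qquad\text{for }0<u\le1. \tag{4.1}$$

Constants now depend only on $c_1$, $c_2$ and, in case (II), $\Gamma$.

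**Theorem 3.** *Let $0<4\sigma\le b\le1$ and $0<\beta\le1/2$. Compute $\varphi$ and $\psi$ with $h_\sigma=h$ and $F_\sigma=b$. There is a constant $K_0$ with the following property. If*

$$\varphi(\sigma)+\psi(\sigma)+\frac bnM^\downarrow(\beta/n)\ge K_0\sigma^2, \tag{4.2}$$

*one can find an error $\xi$, with $\mathbb E[\xi|X]=0$ and $|\xi|\le M/4$, and a finite set $S$ of functions containing $s=0$, such that:*

(i) *$|t-t'|\le b$ on $S$, $\|t\|\ge\sigma/2$ for $t\ne0$, and $H(u,S)\le K_0h(u)$ for all $u$;*

(ii) *with probability at least $\beta/K_0$, every L.S.E. based on $n$ i.i.d. observations satisfies $\|\hat s-s\|\ge\sigma/2$.*

*In case* (I), *$\xi$ is independent of $X$.*

Since $2|\xi|+2\le M$, this model satisfies (A1) with the given $M$, and (A4) with $C=1$. To prove (ii) it is enough to exhibit $t\in S$ with

$$G(t)=\sum_i[2\xi_it(X_i)-t^2(X_i)]>0 .$$

We let $\epsilon$ be an independent random sign and take $W=(M,\epsilon)$. By (4.2), either $\varphi(\sigma)$ or the sum of the other two terms is at least $K_0\sigma^2/2$. We treat the two cases separately.

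### A) Fitting the large errors

Assume that $\psi(\sigma)+bM^\downarrow(\beta/n)/n\ge K_0\sigma^2/2$, and take $\xi=\epsilon M/4$.

*Choice of levels.* Put $k_0=e_0=1$, $v_0=\beta/n$ and $D_0=b$. For $j\ge1$ with $k_j=2^{j-1}<h(\sigma)$, put $v_j=k_j/n$ and $e_j=e_\sigma(k_j)$. Choose $D_j\le b$ such that $\|D_j\|\le e_j$ and

$$(MD_j)^\downarrow(v_j)\ge Q_\sigma(v_j,e_j)/2 .$$

Write $a_j=(MD_j)^\downarrow(v_j)$ for $j\ge0$, and discard the levels with $a_j=0$. The integrand of $\psi$ is non-increasing, so

$$\Sigma:=\sum_{j\ge0}k_ja_j\ge K_0n\sigma^2/4 .$$

*The parameter set.* For $m\ge0$, let $\mathcal I_{j,m}$ be nested partitions of $[0,1]$ into $k_j2^m$ intervals of equal measure for $D_j^2dx$. Given an integer $m_*$, let $\mathcal F$ be the set of functions

$$f=\tfrac12\max_jD_j1_{U_j},$$

where each $U_j$ is a union of at most $k_j$ intervals of $\mathcal I_{j,m_*}$. We choose $m_*$ so large that:

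- $\|f\|\le\sigma/2$ on $\mathcal F$;
- with probability at least $1-\beta/32$, no interval of any $\mathcal I_{j,m_*}$ contains two design points at which $D_j>0$.

The second requirement can be met because Lebesgue measure on $\{D_j>0\}$ is absolutely continuous with respect to $D_j^2dx$. Set

$$S=\{0\}\cup(\mathcal F+\sigma)\cup(\mathcal F-\sigma). \tag{4.3}$$

The first two assertions of (i) are clear.

*Entropy.* We have $h(2e_j)\le k_j\le h(e_j/2)$. By (4.1), each dyadic interval therefore contains at most $K$ of the $e_j$.

Fix $u\le1$. When $e_j>u$, put $l_j=\lceil\log_2(e_j/u)\rceil$ and $m_j=\min(4l_j,m_*)$. Then (4.1) gives $k_j\le Kc_1^{-l_j}h(u)$. Group the elements of $\mathcal F$ by specifying, for every such $j$, the union $\tilde U_j$ of the intervals of $\mathcal I_{j,m_j}$ that meet $U_j$. The logarithm of the number of groups is at most

$$\sum_{e_j>u}k_j(1+4l_j)\le Kh(u).$$

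If $m_j=m_*$, the group determines $U_j$. Two functions of one group thus differ by at most the maximum of the $D_j$ with $e_j\le u$ and of the $D_j1_{\tilde U_j}$ with $e_j>u$ and $m_j<m_*$. The squared norm of this envelope is at most

$$\sum_{e_j\le u}e_j^2+\sum_{e_j>u}e_j^22^{-4l_j}\le Ku^2 .$$

With (4.1) this gives $H(u,S)\le Kh(u)$.

*Behaviour of the estimator.* The event $\{\epsilon=1,\ MD_j\ge a_j\}$ has probability at least $v_j/2$, and $\sum_{i<j}v_i\le v_j$. The law of $(X,W)$ has no atoms. We can therefore choose successively disjoint subevents $E_j$ of these events, with probabilities $v_j/4$. Let $\nu_j$ be the number of observations in $E_j$, and put

$$R=\sum_ja_j\min(\nu_j,k_j).$$

We claim that

$$\mathbb P(R\ge\Sigma/32)\ge\beta/16. \tag{4.4}$$

If $a_0\ge\Sigma/2$, this follows from $\mathbb P(\nu_0\ge1)\ge1-e^{-\beta/4}$. Otherwise, for $j\ge1$,

$$\mathbb E\min(\nu_j,k_j)\ge\mathbb E\nu_j-\mathbb E[\nu_j(\nu_j-1)]/k_j\ge k_j/8 .$$

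The part of $R$ with $j\ge1$ is bounded by $\Sigma-a_0$ and has mean at least $(\Sigma-a_0)/8$. It is thus at least $(\Sigma-a_0)/16$ with probability at least $1/16$, which proves (4.4).

Suppose that the event in (4.4) and the separation event both occur; this has probability at least $\beta/32$. Select $\min(\nu_j,k_j)$ observations in each $E_j$, and let $U_j$ be the union of their intervals in $\mathcal I_{j,m_*}$. The resulting $f$ vanishes at all unselected design points. At a selected point of level $j$ we have

$$\xi_i\ge1\ge2\sigma+f(X_i),\qquad\xi_if(X_i)\ge a_j/8 .$$

Choose the sign so that $\pm\sum_i\xi_i\ge0$. Then

$$G(f\pm\sigma)\ge-n\sigma^2+\sum_if(X_i)[2\xi_i-2\sigma-f(X_i)]\ge\frac R8-n\sigma^2,$$

which is positive if $K_0>1024$.

### B) Fitting the bulk of the errors

Assume that $\varphi(\sigma)\ge K_0\sigma^2/2$. In case (II), Lemma 1 gives $\rho(v)\le\sqrt\Gamma N(v,4)$. We may then replace $M$ by the constant 4, so it is enough to treat case (I), where $\rho=N(\cdot,M)$.

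Put $T=M^\downarrow(1/(2n))$, $M'=M\wedge T$ and $m=\mathbb E[M1_{M>T}]$. Since $N(v,M)\le N(v,M')+m$, either $m\ge K_0\sigma/4$ or

$$\int_0^\sigma N(h(u)/n,M')\,du\ge K_0\sigma^2/4. \tag{4.5}$$

In the first case take $S=\{0,\sigma\}$ and $\xi=\min(1/4,1/m)\,(m-M1_{M>T})$. With probability at least $1/2$, no $M_i$ exceeds $T$. All the errors then equal $\min(m/4,1)\ge\sigma$, so that $G(\sigma)>0$.

Under (4.5) take $\xi=\epsilon M'/4$. Put $u_j=2^{-j}\sigma$, and let $\mathcal I_j$ be the partition of $[0,1]$ into $n_j=\lceil h(u_j)\rceil$ equal intervals. Let $\mathcal F$ consist of the functions $\frac14\sum_{j=0}^Ju_j\chi_j$, where $\chi_j$ equals $1$ or $-1$ on each interval of $\mathcal I_j$. Define $S$ by (4.3).

We have $|f|\le\sigma/2$ on $\mathcal F$. Specifying the $\chi_j$ with $u_j>u$ determines $f$ within $u$ in sup-norm, and $\sum_{u_j>u}n_j\le Kh(u)$. Hence (i) holds. Moreover

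$$\max_SG\ge\frac V8-\frac94n\sigma^2,\qquad V=\sum_{j=0}^Ju_j\sum_{I\in\mathcal I_j}\Big|\sum_i\epsilon_iM_i'1_I(X_i)\Big| .$$

We use the following result of Klass (1980). If $Y_1,\dots,Y_n$ are i.i.d. and centered, and $y>0$ solves $n\mathbb E\min(|Y_1|/y,Y_1^2/y^2)=1$, then $\mathbb E|\sum Y_i|\ge cy$ for an absolute constant $c>0$. Note that $nN(1/n,Y_1)\le2y$.

For $I\in\mathcal I_j$, independence gives $N(1/n,M'1_I)=N(n_j/n,M')/n_j$. For $J$ large enough, (4.5) therefore yields

$$\mathbb EV\ge\frac{cn}2\sum_{j=0}^Ju_jN(n_j/n,M')\ge\frac c{16}K_0n\sigma^2 .$$

It remains to pass from the mean to a probability. Put $w=n\mathbb EM'^2$. The Efron–Stein inequality gives $\operatorname{Var}V\le8\sigma^2w$. Since $T^2\le2w$, the sum $\sum\epsilon_iM_i'$ has fourth moment at most $5w^2$. Hölder's inequality then gives

$$\mathbb EV\ge\sigma\,\mathbb E\Big|\sum\epsilon_iM_i'\Big|\ge\sigma\sqrt{w/5}.$$

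Thus $\mathbb EV^2\le41(\mathbb EV)^2$, and $\mathbb P(V\ge\mathbb EV/2)\ge1/164$ by the Paley–Zygmund inequality. On this event $\max_SG>0$ if $K_0$ is large. Theorem 3 is proved. □

### C) Consequences

Take $b=1$ and define

$$\Xi(\sigma)=\varphi(\sigma)+\psi(\sigma)+M^\downarrow(\beta/n)/n,\qquad\delta_n=\sup\{\sigma:\Xi(\sigma)\ge\sigma^2\}.$$

**Corollary 3.** *Assume $\delta_n\le1$. Consider all i.i.d. models with the given law of $(X,M)$, with $C=1$ and with $H(\cdot,S)\le K_0h$. In each of them*

$$\mathbb P^*[d(s,\hat s)>K\log(8/\beta)\,\delta_n]\le2\beta,$$

*and in at least one of them $\mathbb P[d(s,\hat s)\ge\delta_n/K]\ge\beta/K$.*

*Proof.* The ratio $\Xi(\sigma)/\sigma$ is non-increasing. Hence $\Xi(\sigma)\le\sigma\delta_n$ for $\sigma>\delta_n$, and the reverse inequality holds for $\sigma<\delta_n$. In particular $M^\downarrow(\beta/n)\le n\delta_n^2$.

Replacing $h$ by $K_0h$ on $]0,1[$ gives new terms at most $K_0\varphi$ and $K_0[\psi+M^\downarrow(1/n)/n]$, by a change of variable. The first assertion now follows from Theorem 1 with $\lambda=\log(8/\beta)$. The second follows from Theorem 3 with $\sigma=\delta_n/K$. □

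In the two remaining proofs $h(u)=u^{-\alpha}\vee1$ and $\beta=1/2$.

*Proof of the converse in Corollary 1.* Take $b=1$ and $\sigma=2Lr_n$. By Theorem 3 it is enough to show that $(\varphi+\psi)(\sigma)/r_n^2\to\infty$. If $\alpha<2$, (3.3) gives

$$\psi(\sigma)\ge r_n^2\int_{n^{-1/p}}^{(2L)^{-\alpha}}M^\downarrow(z^p)\,dz,$$

and the integral diverges. Part A) applies here, so the error has the fixed symmetric law of $\epsilon M/4$.

If $\alpha\ge2$, then

$$\varphi(\sigma)=\alpha^{-1}n^{-1/\alpha}\int_{\sigma^{-\alpha}/n}^\infty N(v,M)v^{-1-1/\alpha}dv .$$

For $\alpha>2$ the integral diverges by (3.4). For $\alpha=2$ its ratio to $\log n$ diverges, because $N(v,M)/\sqrt v\to\infty$ by Lemma 1(b). □

*Proof of the converse in Corollary 2.* Let $\delta=n^{-1/\kappa}$ and $\sigma=c\delta$, with $c$ small. Here constants may also depend on $q$.

If $q\theta>2$, take $M=4$ and $b=4\sigma$. Then $\varphi(\sigma)\ge\sigma\min(1,\sigma^{-\alpha/2}n^{-1/2})$, and (4.2) holds.

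If $q\theta\le2$, take $b=\delta^\theta$, let $k_*$ be as in (3.6), and put $v_*=k_*/n$. Let $I=[0,v_*^{1-2/q}]$, let $\zeta$ be an independent Bernoulli variable with mean $v_*^{2/q}$, and set

$$M=4+v_*^{-1/q}\zeta\,1_I(X).$$

Both $\mathbb E[M^2|X]$ and $\mathbb EM^q$ are bounded by constants. By (3.6), the function $D=b1_I$ has norm $k_*^{-1/\alpha}\ge\delta$. Also $MD\ge bv_*^{-1/q}$ with probability at least $v_*$. Hence

$$\psi(\sigma)+\frac bnM^\downarrow(\beta/n)\ge\frac{(k_*-1)+1}n\,bv_*^{-1/q}=\delta^2,$$

and (4.2) holds again.

In both cases, Theorem 3(i) allows us to take the local envelope equal to $0$ at radii below $\sigma/2$, and to $b\le K\sigma^\theta$ at larger radii. So (3.5) is satisfied. □

## 5 Appendix

We prove Theorems 1 and 2, starting from three elementary deviation bounds.

**Lemma 2.** *Let $Y$ be integrable and $v>0$.*

(i) *If $Y\ge0$, then $(\bar P-P_n)Y\le N(v,Y)$ with probability at least $1-e^{-nv}$.*

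(ii) *If $Y\le\tau$ with $\tau>0$, then $(P_n-\bar P)Y\le2N(v,Y)+\tau v$ with probability at least $1-e^{-nv}$.*

(iii) *If $\bar P(E)\le v$, then fewer than $4nv$ of the pairs fall in $E$, with probability at least $1-e^{-2nv}$.*

*Proof.* By independence,

$$\log\mathbb E\exp[n(P_n-\bar P)Y]\le n\bar P(e^Y-1-Y). \tag{5.1}$$

For (i), apply this to $-Y/c$ and use $e^{-y}-1+y\le\omega(y)$ for $y\ge0$. Markov's inequality and optimization over $c$ give the result.

For (ii), apply it to $Y/(c+\tau)$ and use $e^y-1-y\le2\omega(y)$ for $y\le1$. Since $c\,\omega(y/c)$ is non-increasing in $c$, we obtain the bound $(c+\tau)v+2c\bar P\omega(Y/c)$, which we optimize over $c$.

For (iii), take $Y=1_E$. The exceptional probability is at most $\exp[(e-5)nv]$. □

*Proof of Theorem 2.* We drop the index $\sigma$ from $h$, $e$, $Q$ and $F$, and we assume that $M$ is not null. Put

$$u_j=2^{-j}\sigma,\qquad v=\frac{h(\sigma)+\lambda}n,\qquad\tau=\frac{2\sigma\rho(v)}v .$$

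For every $t\in B_s(\sigma)$,

$$(P_n-\bar P)g_t\le(P_n-\bar P)(g_t\wedge\tau)+P_n(g_t-\tau)_+. \tag{5.2}$$

For each $j\ge0$, take a covering of $B_s(\sigma)$ as in (A3) at scale $u_j$, and choose a point in each of its sets. Assign to $t$ a set of this covering that contains it, with chosen point $t_j$ and envelope $D_j$. Define

$$V_j=\tau\wedge\min_{i\le j}(g_{t_i}+MD_i).$$

These measurable functions decrease with $j$ and satisfy

$$g_t\wedge\tau\le V_j\le g_t\wedge\tau+2MD_j .$$

In particular $\bar P(V_j-g_t\wedge\tau)\le2u_j\rho(1)\to0$. Therefore

$$(P_n-\bar P)(g_t\wedge\tau)\le(P_n-\bar P)V_0+\liminf_{J\to\infty}\sum_{j<J}(\bar P-P_n)(V_j-V_{j+1}). \tag{5.3}$$

*Control of the links.* We have $0\le V_j-V_{j+1}\le2MD_j$. As $t$ varies, this difference ranges over at most $\exp(\sum_{i\le j+1}h(u_i))$ functions. Apply Lemma 2(i) at the level

$$n^{-1}\Big[\sum_{i\le j+1}h(u_i)+(j+1)\lambda\Big],$$

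and use the subadditivity of $\rho$. Outside an event of probability $\sum_je^{-(j+1)\lambda}\le2e^{-\lambda}$, the sums in (5.3) are bounded, for all $t$, by

$$\sum_{j\ge0}2u_j\Big[\sum_{i\le j+1}\rho\Big(\frac{h(u_i)}n\Big)+(j+1)\rho\Big(\frac\lambda n\Big)\Big]\le8\sum_{i\ge0}u_i\rho\Big(\frac{h(u_i)}n\Big)+8\sigma\rho\Big(\frac\lambda n\Big).$$

This is at most $16\varphi(\sigma)+8\sigma\rho(\lambda/n)$.

*Control of $V_0$.* Put $D'=\Delta(\cdot,s,t_0)+D_0$. Then $|V_0|\le MD'$ and $\|D'\|\le2\sigma$, and there are at most $e^{h(\sigma)}$ pairs $(V_0,D')$. By Lemma 2(ii), outside an event of probability $e^{-\lambda}$,

$$(P_n-\bar P)V_0\le4\sigma\rho(v)+\tau v=6\sigma\rho(v)\le6\varphi(\sigma)+6\sigma\rho(\lambda/n).$$

*Control of the large values.* Let $g^{(1)}\ge g^{(2)}\ge\cdots$ be the ordered values of $(g_t)_+$ on the sample, completed by zeros. We have $g_t\le MD'$, and $\bar P(MD'>\tau)\le v$ by Lemma 1(b). By Lemma 2(iii), outside an event of probability $e^{-\lambda}$, fewer than $4nv$ of these values exceed $\tau$, whatever $t$ may be. Hence

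$$nP_n(g_t-\tau)_+\le\sum_{m<4nv}g^{(m)}. \tag{5.4}$$

Put $\pi(k)=Q(k/n,e(k))$, a non-increasing function of $k$. Consider the numbers $k_j=2^j\lambda$ with $j\ge2$ and $k_j<nv$. Cover $B_s(\sigma)$ at scale $2e(k_j)$ by at most $e^{k_j}$ sets. If $t$ lies in a set with chosen point $t'$ and envelope $D$, then

$$g_t\le MD'',\qquad D''=F\wedge(\Delta(\cdot,s,t')+D),\qquad\|D''\|\le\sigma+2e(k_j)\le3e(k_j).$$

The function $D''/3$ is admissible in the definition of $\pi(k_j)$, so $\bar P(MD''>3\pi(k_j))\le k_j/n$. We use Lemma 2(iii) again. Outside an event of probability $\sum_{j\ge2}e^{-k_j}\le e^{-\lambda}$, we have

$$g^{(m)}\le3\pi(k_j)\qquad\text{for all }t,\text{ all these }j,\text{ and all }m\ge4k_j .$$

The terms of (5.4) with $4k_j\le m<8k_j$ therefore contribute at most

$$15k_j\pi(k_j)\le60\int_{k_j/4}^{k_j/2}\pi(k)\,dk .$$

These intervals of integration do not overlap. They lie in $[1,h(\sigma)]$, since $4\lambda\le k_j<h(\sigma)+\lambda$. The remaining terms have $m<16\lambda$, and each is at most $\max_i(MF)(X_i,W_i)$. Thus

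$$P_n(g_t-\tau)_+\le60\psi(\sigma)+\frac{16\lambda}n\max_i(MF)(X_i,W_i).$$

Together with (5.2) and (5.3), this proves the first assertion.

*The exponential case.* Take $\tau=+\infty$. There are no large values, and the control of the links is unchanged. For $0<c\le a/2$ we have $cD'/a\le1$, so

$$\bar P(e^{cV_0}-1-cV_0)\le\bar P[(cD'/a)^2e^{aM}]\le4\Gamma c^2\sigma^2/a^2 .$$

By (5.1), outside an event of probability $e^{-\lambda}$, all the $(P_n-\bar P)V_0$ are at most $4\Gamma c\sigma^2/a^2+v/c$. With $c=(a/2)\min(1,\sqrt{v/\Gamma}/\sigma)$, this is at most $4\psi_0(\sigma,\lambda)$. □

*Proof of Theorem 1.* For each $j\ge1$ with $\sigma_j=2^j\sigma^*\le2$, apply Theorem 2 at radius $\sigma_j$, with $j\lambda$ in place of $\lambda$. The exceptional events have total probability at most $\sum_j5e^{-j\lambda}\le8e^{-\lambda}$.

Condition (2.1) at $\sigma^*$ gives

$$\rho(j\lambda/n)\le j\rho(\lambda/n)\le\frac{\sigma_j}{2200C}.$$

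The three deterministic terms of Theorem 2 therefore add up to at most $67\sigma_j^2/(1100C)\le\sigma_j^2/(16C)$.

Outside an event whose probability is bounded by the last term of (2.2), we have $M\bar F\le n\sigma^{*2}/(64C\lambda)$ at every sample point. Since $jF_{\sigma_j}\le4^{j-1}\bar F$, the random term of Theorem 2 is then also at most $\sigma_j^2/(16C)$. Consequently, for all these $j$,

$$\sup_{t\in B_s(\sigma_j)}(P_n-\bar P)g_t\le\frac{\sigma_j^2}{8C}. \tag{5.5}$$

In the exponential case, (5.5) follows without the additional event, from

$$\psi_0(\sigma_j,j\lambda)\le\psi_0(\sigma_j,\lambda)+4^j\psi_0(\sigma^*,\lambda).$$

Finally, let $\gamma_n(t)\le\gamma_n(s)+\varepsilon$ and $d(s,t)>\sigma^*$. As $d\le1$, we have $\sigma_j/2<d(s,t)\le\sigma_j$ for one of the above $j$. By (A4) and (5.5), $d^2(s,t)\le d^2(s,t)/2+C\varepsilon$, that is, $d^2(s,t)\le2C\varepsilon$. □
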